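# Asymptotic Normality of Simultaneous Perturbation Stochastic Approximation in Growing Dimension: Sharp Bounds for Partially Separable Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Spall's central limit theorem for simultaneous perturbation stochastic approximation (SPSA) keeps the dimension $p$ fixed and has no error bound. We prove a finite-sample version, in quadratic Wasserstein distance, with constants independent of $p$. The loss is smooth, strongly convex and partially separable, and its asymptotic bias is not concentrated. The perturbations and their inverses are bounded, the noise is a martingale difference, and the initial gain is at most a small multiple of $1/p$. Take gains of order $1/k$ and $k^{-1/6}$, and noise with more than four moments whose scale settles at rate $k^{-1/3}$. Then the distance to Spall's limit is $O(\sqrt p\,(k^{-1/3}+p/k))$, apart from an explicit start-up term, and this order is attained. When that term is negligible, the limit law is accurate for $p\ll k^{2/3}$ and fails for $p\gg k^{2/3}$, for every loss in the class. For gains of order $k^{-\alpha}$, $\alpha<1$, a normal law with inflated covariance is accurate per coordinate for $p$ up to a small multiple of $k^\alpha$.**

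## I. Introduction

SPSA estimates the minimizer $\theta^*$ of a loss $L:R^p\to R$ from two noisy loss values per iteration. The main theorem of Spall [12, Proposition 2] states that the scaled and centered error $X_k$ converges in distribution to a normal law $N(0,\Sigma)$. The well-known $p$-fold saving over finite differences is computed from this limit. The saving matters when $p$ is large, but the theorem lets $k\to\infty$ with $p$ fixed. It does not say how large $k$ must be in relation to $p$.

We answer this question for smooth, strongly convex, partially separable losses, under conditions A1–A4 of Section III. Let $W$ denote the quadratic Wasserstein distance. Take gains $a/k$ and $c/k^{1/6}$, with the counter started at a sufficiently large multiple of $p$. Suppose that the noise has more than four conditional moments and that its conditional standard deviation converges at rate $k^{-1/3}$. Our main result then gives

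$$W(X_k,N(0,\Sigma))\le C\sqrt p\,\Big(k^{-1/3}+\frac pk+\pi_k\Big),\tag{1.1}$$

where $C$ does not depend on $p$ and $\pi_k$ is the decaying effect of the initial condition.

Neither of the first two terms can be reduced. The term $p/k$ is an inflation of the covariance that occurs for every loss in the class, and we identify it explicitly. The term $k^{-1/3}$ reflects skewness, which in general no choice of normal law removes.

Section II recalls the algorithm and discusses earlier work. Section III proves the bound for Spall's full range of gain exponents and for noise with $2+\delta$ moments. Section IV draws consequences for confidence regions and efficiency. Section V gives an example attaining (1.1), and Section VI concludes.

## II. The Algorithm and Its Fixed-Dimensional Limit

Let $\Delta_k\in R^p$ be a random perturbation, let $V_k=(\Delta_{k1}^{-1},\dots,\Delta_{kp}^{-1})^T$, and let $\epsilon_k$ be the difference of the two measurement errors. The recursion is

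$$\hat\theta_{k+1}=\hat\theta_k-a_kV_k\,\frac{L(\hat\theta_k+c_k\Delta_k)-L(\hat\theta_k-c_k\Delta_k)+\epsilon_k}{2c_k},\qquad k\ge k_0.\tag{2.1}$$

The gains are $a_k=ak^{-\alpha}$ and $c_k=ck^{-\gamma}$, where $a,c>0$, $0<\alpha\le1$, $6\gamma\ge\alpha$ and $\beta\equiv\alpha-2\gamma>0$. Starting the counter at $k_0$ serves the same purpose as the stability constant of [13].

Write $(\Delta,V)$ for a generic copy of $(\Delta_k,V_k)$. Put $\rho^2=E\Delta_{ki}^{-2}$, $\xi^2=E\Delta_{ki}^2$ and $H=\nabla^2L(\theta^*)$, and let $\sigma^2$ be the limiting variance of $\epsilon_k$. Let $\beta_+=\beta$ if $\alpha=1$, and $\beta_+=0$ otherwise. Define

$$q_0(d)=1_{\{6\gamma=\alpha\}}\frac{ac^2}{6}L^{(3)}(\theta^*)[d,d,d],\qquad A=aH-\tfrac12\beta_+I,\qquad v_*=\frac{a^2\sigma^2}{4c^2},$$

$$\mu=-A^{-1}E[Vq_0(\Delta)],\qquad \Sigma=\rho^2v_*(2A)^{-1}.$$

Spall's theorem, which rests on a result of Fabian [7], asserts that for fixed $p$

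$$X_k\equiv k^{\beta/2}(\hat\theta_k-\theta^*)-\mu\ \overset{\rm dist}{\longrightarrow}\ N(0,\Sigma).\tag{2.2}$$

Later results for gradient-free methods include moment bounds [9], fixed-dimensional limit laws for averaged iterates [6], and diffusion approximations [20]. Minimax rates with sharp dependence on dimension are now known [2], [17], but they concern the size of the error and not its law.

The closest work is on quantitative normal approximation. Haque, Wang, Zhang and Maguluri [10], Kong and Srikant [11], and Zhang and Xie [18] prove Wasserstein bounds for Robbins–Monro iterates with a fixed mean field; see also [8]. The mean field of (2.1) varies with $k$, and the variance of its gradient estimate diverges. Agrawalla, Balasubramanian and Ghosal [1] allow $k\ge p^{1+\varepsilon}$, for a single linear functional of least-squares stochastic gradient descent.

For the whole vector, two standard steps each cost order $p/\sqrt k$ in the setting of (1.1), and so stop at $p=o(k^{1/2})$. One is to treat the state-dependent noise as a remainder. The other is to apply the general bound for sums of isotropic vectors of length $\sqrt p$ [4], [16]. We avoid both, by keeping that noise in the main term and by using the product structure of $V_k$.

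Several ingredients are borrowed. Replacing summands one at a time, with Talagrand's inequality controlling each step, is due to Zhai [16]; conditional replacement for martingales appears in [19]. Comparison with a linear recursion is used in [10] and [11], and a recursively defined covariance in [10]. Variance inflation at gains of order $1/p$ is familiar from adaptive filtering [15] and from scaling limits of stochastic gradient descent [3]. To our knowledge, the sharp bound (1.1) and the threshold $k^{2/3}$ for SPSA are new.

## III. Normal Approximation Uniformly in the Dimension

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|Y\|_n=(E|Y|^n)^{1/n}$. Thus $W(X,Y)$ is the infimum of $\|X-Y\|_2$ over all couplings.

### A. Conditions and Notation

Let $\{\mathscr F_k\}$ be a filtration, and let $\hat\theta_{k_0}$ be $\mathscr F_{k_0}$-measurable and square integrable. The constants $\lambda,\kappa,\sigma,\delta,\nu$ are positive.

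**A1:** $L$ is five times continuously differentiable, $\lambda I\preceq\nabla^2L(\theta)\preceq\kappa I$ for all $\theta$, and $\lambda_0\equiv a\lambda-\beta_+/2>0$.

**A2:** There are finitely many weights $w_m\ge0$ and matrices $B_m$ with $p$ columns such that $|B_m|\le1$, $\sum_mw_mB_m^TB_m\preceq\kappa I$, and

$$|L^{(n)}(\theta)[x_1,\dots,x_n]|\le\sum_mw_m\prod_{j=1}^n|B_mx_j|,\qquad n=3,4,5,$$

for all $\theta,x_1,\dots,x_n$. In addition, $\sum_mw_m|B_m\mu|^4\le\kappa p$.

**A3:** $\Delta_k$ is $\mathscr F_{k+1}$-measurable and independent of $\mathscr F_k$. Its entries are i.i.d. and symmetric, with a law not depending on $k$, and $\kappa^{-1}\le|\Delta_{ki}|\le\kappa$.

**A4:** $\epsilon_k=\sigma_k\eta_k$, where $\sigma_k$ is determined by $(\mathscr F_k,\Delta_k)$ and $\|\sigma_k-\sigma\|_2\le\kappa k^{-\nu}$. The variable $\eta_k$ is $\mathscr F_{k+1}$-measurable. Given $(\mathscr F_k,\Delta_k)$, it has mean 0, variance 1, and absolute moment of order $2+\delta$ at most $\kappa$. We take $\delta\ne2$, decreasing it if necessary, and put $\delta'=\min(\delta,2)$.

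*Remarks on the conditions:* The derivative bound in A2 is what we mean by partial separability. It allows an arbitrary dense quadratic part. To this one may add terms of boundedly many variables each, with each variable in boundedly many terms. One may also add ridge sums $\sum_m w_m\phi_m(b_m^T\theta)$ with $|b_m|\le1$ and $\sum_m w_mb_mb_m^T\preceq\kappa I$. In both cases the terms must have bounded derivatives of orders three to five.

The last part of A2 says that the bias is not concentrated. It is automatic when $6\gamma>\alpha$, since then $\mu=0$. For fixed $p$, A2 asks only that the derivatives of orders three to five be bounded. As in [12], the noise need not be independent. Unlike [12], we assume global convexity, bounded inverse perturbations and conditional moment bounds, but we do not assume bounded iterates.

The notation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on $a,c,\alpha,\gamma,\lambda,\kappa,\sigma,\delta,\nu$. Constants $C_n$ may also depend on $n$. Throughout we assume

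$$k_0\ge C_0\,p^{1/\alpha},\tag{3.1}$$

where $C_0$ is a sufficiently large constant of the same kind. The other constants in this section do not depend on $C_0$.

Put $h_k=k^{-\alpha}$, $s_k=k^{-\beta/2}$, and $\bar r_k=r_k+\pi_k$, where

$$r_k=s_k+k^{-\nu}+(\sqrt p\,h_k)^{\delta'/4}+1_{\{\alpha<1\}}k^{\alpha-1}+1_{\{6\gamma>\alpha\}}k^{\alpha/2-3\gamma},$$

$$\pi_k=\big(1+p^{-1/2}\|X_{k_0}\|_2\big)\exp\Big(-\frac{\lambda_0}2\sum_{j=k_0}^{k-1}h_j\Big).$$

Since $\sqrt p\,h_k\le k^{-\alpha/2}$, we have $r_k\to0$ uniformly in $p$.

For a given terminal index $k$, let $T_j=\sum_{i=j+1}^{k-1}h_i$. Sums over the time index $j$ run over $k_0\le j<k$. If $u_j=u_{k_0}(k_0/j)^b$ with $0<u_{k_0}\le1$ and $b>0$ fixed, then

$$u_j\lesssim(u_k+\pi_k)e^{\lambda_0T_j/2}.\tag{3.2}$$

To see this, consider $u_j\exp(\frac{\lambda_0}2\sum_{i=k_0}^{j-1}h_i)$. For $\alpha=1$ it is within constant factors of a multiple of a power of $j$. For $\alpha<1$ it is increasing, because $k_0$ is large. In either case it is at most a constant times the sum of its values at $k_0$ and $k$. Applying (3.2) to each term of $r_j$ gives

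$$\sum_jh_j\big(e^{-3\lambda_0T_j/4}\,\bar r_j\big)^n\lesssim\bar r_k^{\,n},\qquad n=1,2.\tag{3.3}$$

For every scalar function $z=z(\Delta)$, Bessel's inequality gives

$$|E[Vz]|+|E[(VV^T-\rho^2I)z]|\lesssim\|z\|_2,\qquad|E[V^{\otimes3}z]|\lesssim\sqrt p\,\|z\|_2.\tag{3.4}$$

Indeed, each of the bounded families $\{V_i\}$, $\{V_i^2-\rho^2\}$, $\{V_iV_j\}_{i<j}$ and $\{V_iV_jV_l\}_{i<j<l}$ is orthogonal. So is $\{V_i^2V_j\}_j$ for each of the $p$ values of $i$.

We also use the following published inequalities; see [5] for the first three.

- *Poincaré:* For a function $f$ of independent signs, ${\rm var}f\le\frac14\sum_iE(f-f^i)^2$, where $f^i$ has the $i$th sign reversed. A 1-Lipschitz function of a standard normal vector has variance at most 1.
- *Khintchine:* $\|\sum_i\pm x_i\|_n\lesssim(n\sum_i|x_i|^2)^{1/2}$ for independent signs and fixed vectors $x_i$.
- *Bonami:* A polynomial $f$ of degree at most three in independent signs has $\|f\|_n\le(n-1)^{3/2}\|f\|_2$ for $n\ge2$.
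- *Talagrand* [14]: $W(U,N(0,I))^2$ is at most twice the relative entropy of $U$ with respect to $N(0,I)$, and hence at most twice the $\chi^2$ divergence.

### B. The Gradient Approximation

With $\theta=\theta^*+s_k(\mu+x)$, define

$$f_k(x,d)=\frac a{s_k}\,\frac{L(\theta+c_kd)-L(\theta-c_kd)}{2c_k},\qquad F_k(x)=E[Vf_k(x,\Delta)].$$

Put $q(d)=q_0(d)+a\,d^TH\mu$, so that $E[Vq(\Delta)]=\beta_+\mu/2$. Define the remainder $\tilde f_k$ by

$$f_k(x,d)=a\,d^THx+q(d)+\tilde f_k(x,d).$$

*Lemma 1:* Under A1–A3, the following hold.

i) $|\mu|\lesssim\sqrt p$, and $\|q(\Delta)\|_n\le C_n\sqrt p$ for $n\ge2$.

ii) $\|f_k(x,\Delta)-f_k(x',\Delta)\|_2\lesssim|x-x'|$, and
$$(x-x')^T(F_k(x)-F_k(x'))\ge(a\lambda-Cc_k)|x-x'|^2.$$

iii) If $Z\sim N(0,S)$ is independent of $\Delta$ and $\|S\|\lesssim1$, then $\|\tilde f_k(Z,\Delta)\|_2\lesssim\sqrt p\,r_k$.

*Proof:* Let $d^{i,t}$ be $d$ with $d_i$ replaced by $td_i$. For a smooth function $\Psi$, put

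$$Q_i(d)=\frac{\Psi(d)-\Psi(d^{i,-1})}{2d_i},\qquad J_i(d)=\sup_{|t|\le1}|\partial_i^2\Psi(d^{i,t})|.$$

Then $E[V_i\Psi(\Delta)]=EQ_i(\Delta)$, and $|Q_i-\partial_i\Psi|\le\kappa J_i$ at $\Delta$. Given the magnitudes $|\Delta_i|$, the signs are independent. The second moment of the odd part of $\Psi$ is at most the variance of $\Psi$, so Poincaré's inequality gives

$$E\Psi_{\rm odd}(\Delta)^2\lesssim E|\nabla\Psi(\Delta)|^2+E\sum_iJ_i(\Delta)^2.\tag{3.5}$$

Let $e_i$ be the coordinate vectors. For $t_m\ge0$, A2 and the Cauchy–Schwarz inequality give

$$\sup_{|v|=1}\Big(\sum_mw_m|B_mv|t_m\Big)^2+\sum_i\Big(\sum_mw_m|B_me_i|^2t_m\Big)^2\le2\kappa\sum_mw_mt_m^2.\tag{3.6}$$

Put $z_m=|B_m\Delta|+2\kappa|B_m|$, which bounds every $|B_m\Delta^{i,t}|$ with $|t|\le1$. By Khintchine's inequality, for $n\ge2$,

$$\sum_mw_mEz_m^n\le C_n\sum_mw_m|B_m|^2\le C_n\kappa p.\tag{3.7}$$

Both (3.5) and (3.7) also hold conditionally on the magnitudes.

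i) Take $\Psi(d)=L^{(3)}(\theta^*)[d,d,d]$. Apply (3.5)–(3.7) with $t_m=6(z_m+z_m^2)$. The conditional second moment of $\Psi(\Delta)$ is $\lesssim p$, so Bonami's inequality gives $\|\Psi(\Delta)\|_n\le C_n\sqrt p$. Now (3.4) bounds $\mu$, and Khintchine's inequality bounds the linear part of $q$.

ii) The derivative of $f_k(x,d)$ in $x$, along a unit vector $v$, is the odd part of $\Psi(d)=(a/c_k)v^T\nabla L(\theta+c_kd)$. Here $\nabla\Psi=a\nabla^2L(\theta+c_kd)v$. Also $\sum_iJ_i^2\lesssim c_k^2$, by (3.6) with $t_m=ac_k|B_mv|$. Thus $\|\Psi_{\rm odd}(\Delta)\|_2\lesssim1$, and

$$v^T\nabla F_k(x)v=\sum_iv_iEQ_i(\Delta)\ge a\lambda-Cc_k.$$

Integrate both bounds along the segment from $x'$ to $x$.

iii) Let $\tilde L(u)=L(\theta^*+u)-\frac12u^THu$, whose first two derivatives vanish at 0. With $u=s_k(\mu+x)$, put

$$\Theta(y)=\tfrac12[\tilde L(u+y)-\tilde L(u-y)]-\tfrac16L^{(3)}(\theta^*)[y,y,y],\qquad\Psi(d)=\frac{a\,\Theta(c_kd)}{s_kc_k}.$$

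If $6\gamma=\alpha$, then $\tilde f_k=\Psi$. Otherwise $\tilde f_k-\Psi=\frac16ac^2k^{\alpha/2-3\gamma}L^{(3)}(\theta^*)[d,d,d]$, which is covered by the proof of i). Taylor's theorem and A2 give

$$|v^T\nabla\Theta(y)|\le\sum_mw_m|B_mv|\big(|B_mu|^2+|B_mu||B_my|^2+|B_my|^4\big),$$

$$|\partial_i^2\Theta(y)|\le\sum_mw_m|B_me_i|^2\big(|B_mu||B_my|+|B_my|^3\big).$$

Since $c_k^2\le c^2s_k$, we may apply (3.5) and (3.6) to the odd function $\Psi$ with

$$t_m=Cs_k\big(|B_m(\mu+x)|^2+z_m^2+z_m^4\big).$$

Finally, $E|B_m(\mu+Z)|^4\lesssim|B_m\mu|^4+|B_m|^2$. By A2 and (3.7), $\sum_mw_mEt_m^2\lesssim ps_k^2$ at $x=Z$. Q.E.D.

### C. The Corrected Covariance

The term $a\,d^THx+q(d)$ acts as extra measurement noise. To account for it, set $\Sigma_{k_0}=\Sigma$ and

$$\begin{aligned}v_k&=v_*+h_k\big[a^2\xi^2\,{\rm tr}(H\Sigma_kH)+Eq(\Delta)^2\big],\\ \Sigma_{k+1}&=(I-2h_kA)\Sigma_k+h_k\rho^2v_kI.\end{aligned}\tag{3.8}$$

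Let $Z_k\sim N(0,\Sigma_k)$, $R_j=(I-2h_jA)^{1/2}$ and $\Phi_j=R_{k-1}\cdots R_{j+1}$. All these matrices are functions of $H$, so they commute. Moreover, $e^{-CT_j}I\preceq\Phi_j\preceq e^{-\lambda_0T_j}I$.

*Lemma 2:* Assume A1–A3 and (3.1). Then $\Gamma_k\equiv\Sigma_k-\Sigma$ satisfies $0\preceq\Gamma_k\preceq I$ and $\|\Gamma_k\|\lesssim ph_k+\pi_k$. If $k\ge2k_0$, then $\Gamma_k\succeq C^{-1}ph_kI$.

*Proof:* We have $\Gamma_{k_0}=0$ and $\Gamma_{k+1}=R_k^2\Gamma_k+h_k\rho^2(v_k-v_*)I$. If $0\preceq\Gamma_k\preceq I$, then $v_k-v_*\asymp ph_k$ by Lemma 1. Hence

$$0\preceq\Gamma_{k+1}\preceq(1-2\lambda_0h_k+Cph_k^2)I\preceq I,$$

and the first claim follows by induction. Next, $\Gamma_k=\rho^2\sum_jh_j(v_j-v_*)\Phi_j^2$. The upper bound follows from (3.2) with $u_j=ph_j$. The lower bound follows from $h_j\ge h_k$, $\Phi_j\succeq e^{-CT_j}I$ and $\sum_jh_j\ge1/2$. Q.E.D.

### D. The Accumulated Noise

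The next lemma bounds the cost of replacing one increment by a normal one. Although $|V|^2$ has order $p$, the inner product of two independent copies of $V$ has order $\sqrt p$. The latter quantity governs the cost.

*Lemma 3:* Let $\Delta$ be as in A3, and let $y=\sqrt{v_*}\,\eta+\varphi(\Delta)$. Assume that $\eta$ satisfies the moment conditions of A4 given $\Delta$, and that $\|\varphi(\Delta)\|_n\le C_n\sqrt u$ for all $n\ge2$, where $u\le1$. Put $v=Ey^2$. There is a constant $x_0\in(0,1]$ with the following property.

Let $S\succ0$ and $\Phi$ be commuting symmetric matrices with $\Phi^2\preceq\tau S$, where $0<x\equiv\tau\sqrt p\le x_0$. Put $K=(x_0/x)^{1/2}$, $\tilde y=y1_{\{|y|\le K\}}$ and $m=E[V\tilde y]$. Then, for an independent $G\sim N(0,I)$,

$$W\big(S^{1/2}G+\Phi(V\tilde y-m),\,N(0,S+\rho^2v\Phi^2)\big)\lesssim\|S\|^{1/2}\big(x^{1+\delta'/2}+x\sqrt\tau+\tau u\big).$$

*Proof:* Put $S_1=S+\rho^2v\Phi^2$ and $D=S_1^{-1/2}\Phi$. Then $\|S_1\|\lesssim\|S\|$ and $\|D\|^2\le\tau$. Let

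$$U=(I-\rho^2vD^2)^{1/2}G+D(V\tilde y-m).$$

By Talagrand's inequality, it suffices to bound the square root of the $\chi^2$ divergence of $U$ from $N(0,I)$.

The density ratio is square integrable, since $U$ is a normal vector with nonsingular covariance at most $I$, plus an independent bounded vector. For real $t$,

$$Ee^{t^TU-|t|^2/2}=Ee^{t^T\zeta},\qquad\zeta\equiv D\big(V\tilde y-m+{\rm i}\rho\sqrt v\,G\big),$$

where ${\rm i}^2=-1$. The left side generates the Hermite coefficients of the density ratio. These are therefore the real tensors $E\zeta^{\otimes n}$. Parseval's identity gives

$$\chi^2=\sum_{n\ge1}\frac{|E\zeta^{\otimes n}|^2}{n!}=\sum_{n\ge1}\frac{E(\zeta^T\zeta')^n}{n!},\tag{3.9}$$

where a prime denotes an independent copy. The term $n=1$ vanishes.

Let $Y_n=\|E((1+|\tilde y|)^n\mid\Delta)\|_2$. Since $\|E(|y|^{2+\delta}\mid\Delta)\|_2\lesssim1$ and $K\ge1$,

$$Y_2\lesssim1,\qquad Y_3\lesssim K^{(1-\delta)_+},\qquad Y_4\lesssim K^{2-\delta'},\qquad Y_n\le(2K)^{n-4}Y_4\quad(n\ge4).$$

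Also, $|m|\lesssim\sqrt u+K^{-1-\delta}\lesssim1$ by (3.4).

For $n=2$, use $E(y^2\mid\Delta)=v_*+\varphi^2$ to write

$${\rm cov}(V\tilde y)-\rho^2vI=E[(VV^T-\rho^2I)\varphi^2]-E[VV^Ty^2 1_{\{|y|>K\}}]-mm^T.$$

By (3.4), $|E\zeta^{\otimes2}|\lesssim\tau(u+\sqrt pK^{-\delta})\lesssim\tau u+x^{1+\delta'/2}$.

For $n=3$, all terms containing $G$ have mean zero. Expanding $E(V\tilde y-m)^{\otimes3}$ and using (3.4) and $\tau\le x$, we get

$$|E\zeta^{\otimes3}|\lesssim\tau^{3/2}\sqrt p\,Y_3\lesssim x\sqrt\tau+x^{1+\delta'/2}.$$

For $n\ge4$, we have $|\zeta^T\zeta'|\le(1+|\tilde y|)(1+|\tilde y'|)J$. Here $J$ is the sum of the nine terms $|P^TD^2P'|$ with $P\in\{V,m,\rho\sqrt vG\}$ and $P'\in\{V',m,\rho\sqrt vG'\}$. Each such $P$ satisfies $\|t^TP\|_n\lesssim\sqrt n\,|t|$ and $\|P\|_n\lesssim\sqrt{np}$. Conditioning on $P'$ gives $\|J\|_{2n}\lesssim nx$.

Now condition on $(\Delta,G,\Delta',G')$ and apply the Cauchy–Schwarz inequality. The $n$th term of (3.9) is at most

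$$\frac{\|J\|_{2n}^n\,Y_n^2}{n!}\lesssim x^4Y_4^2\,(C_1xK^2)^{n-4}=x^4Y_4^2\,(C_1x_0)^{n-4},$$

where $C_1$ does not depend on $x_0$. Fix $x_0\le1/(2C_1)$. The terms with $n\ge4$ then sum to $\lesssim x^4K^{4-2\delta'}\lesssim x^{2+\delta'}$. Q.E.D.

*Lemma 4:* Assume A1–A4 and (3.1). Let $\varphi_j$ be $\mathscr F_j$-measurable random functions such that, almost surely,

$$E(\varphi_j(\Delta_j)^2\mid\mathscr F_j)=v_j-v_*,\qquad E(|\varphi_j(\Delta_j)|^n\mid\mathscr F_j)^{1/n}\le C_n\sqrt{ph_j}\quad(n\ge2).$$

Put $y_j=\sqrt{v_*}\,\eta_j+\varphi_j(\Delta_j)$ and

$$M_k=-\sum_j\sqrt{h_j}\,\Phi_j\big(V_jy_j-E(V_jy_j\mid\mathscr F_j)\big).\tag{3.10}$$

Then $W(M_k,Z_k)\lesssim\sqrt p\,\bar r_k$.

*Proof:* Fix $k$. Let $t_*=C_2\sqrt p\,h_k$, with $C_2\ge1$ chosen below, and put

$$S_j=t_*I+\rho^2\sum_{i=j+1}^{k-1}h_iv_i\Phi_i^2,\qquad t_j=t_*+\min(T_j,1).$$

The eigenvalues of $S_j$ are $\asymp t_j$, with constants independent of $C_2$. Thus $h_j\Phi_j^2\preceq\tau_jS_j$, where $\tau_j=Ch_je^{-2\lambda_0T_j}/t_j$. Put $x_j=\tau_j\sqrt p$.

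Call $j$ *recent* if $T_j\le1$, and *old* otherwise. For recent $j$, the inequality $T_j\ge\log(k/(j+1))$ gives $h_j\lesssim h_k$, so $x_j\le C/C_2$. For old $j$, we have $x_j\lesssim\sqrt p\,h_j$. Choosing $C_2$ and then $C_0$ large ensures that $x_j\le x_0$ for all $j$ and that $t_*\le1$.

Truncate $y_j$ at $(x_0/x_j)^{1/2}$. Let $\tilde M_k=\sum_j\tilde m_j$ be (3.10) with the truncated variables. By orthogonality of martingale increments,

$$\|M_k-\tilde M_k\|_2^2\lesssim p\sum_jh_je^{-2\lambda_0T_j}x_j^{\delta/2}\lesssim p\,\bar r_k^2.\tag{3.11}$$

For the last step, old indices have $x_j^{\delta/2}\lesssim r_j^2$ and are covered by (3.3). Recent indices have $h_j\lesssim t_*$ and $x_j\lesssim t_*/t_j$. Since $\delta\ne2$, they contribute to the sum at most a constant times

$$\int_{t_*}^3(t_*/t)^{\delta/2}\,dt\lesssim t_*^{\delta'/2}\lesssim r_k^2.$$

With an independent $G\sim N(0,I)$, define

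$$U_j=\sum_{i=k_0}^{j-1}\tilde m_i+S_{j-1}^{1/2}G,\qquad k_0\le j\le k.$$

Given $\mathscr F_j$, the vectors $U_{j+1}$ and $U_j$ have the two laws of Lemma 3, up to a common shift. Here $S=S_j$, $\Phi=-\sqrt{h_j}\Phi_j$ and $u=ph_j$. Coupling conditionally gives

$$W(U_j,U_{j+1})\lesssim\sqrt p\,h_je^{-2\lambda_0T_j}t_j^{-1/2}\big(x_j^{\delta'/2}+\sqrt{\tau_j}+\sqrt p\,h_j\big).$$

For old $j$, the last factor is $\lesssim r_j$, so these terms sum to $\lesssim\sqrt p\,\bar r_k$. The recent terms sum to at most a constant times

$$\sqrt p\int_{t_*}^3\Big(\frac{(t_*/t)^{\delta'/2}}{\sqrt t}+\frac{\sqrt{h_k}}t+\frac{t_*}{\sqrt t}\Big)dt\lesssim\sqrt p\,\big(t_*^{\delta'/4}+\sqrt{h_k}\log k\big)\lesssim\sqrt p\,r_k.$$

For $\delta'=2$ the first integral is evaluated directly. For $\delta'<2$ we used $(t_*/t)^{\delta'/2}\le(t_*/t)^{\delta'/4}$. The last inequality uses $s_k=k^\gamma\sqrt{h_k}$.

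Finally, $W(U_k,\tilde M_k)\le\sqrt{pt_*}$. The vector $U_{k_0}$ is centered normal with covariance $t_*I+\Sigma_k-\Phi_{k_0-1}^2\Sigma$, so $W(U_{k_0},Z_k)\lesssim\sqrt{pt_*}+\sqrt p\,\pi_k$. Since $\sqrt{t_*}\lesssim r_k$, the triangle inequality and (3.11) finish the proof. Q.E.D.

### E. Normal Approximation of $\hat\theta_k$

We can now prove the main result.

*Proposition 1:* Let A1–A4 hold. There are constants $C_0$ and $C$, depending only on $a,c,\alpha,\gamma,\lambda,\kappa,\sigma,\delta,\nu$, such that for all $p\ge1$ and $k\ge k_0\ge C_0p^{1/\alpha}$,

$$p^{-1/2}\,W(X_k,N(0,\Sigma_k))\le C(r_k+\pi_k),\tag{3.12}$$

$$p^{-1/2}\,W(X_k,N(0,\Sigma))\le C(pk^{-\alpha}+r_k+\pi_k).\tag{3.13}$$

If also $k\ge2k_0$, then

$$p^{-1/2}\,W(X_k,N(0,\Sigma))\ge C^{-1}pk^{-\alpha}-C(r_k+\pi_k).\tag{3.14}$$

*Proof:* Put $\iota_k=(1+1/k)^{\beta/2}$, so that $\iota_k=1+h_k\beta_+/2+O(h_kr_k)$. Define

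$$P_k(x)=\iota_k(x+\mu-h_kF_k(x))-\mu,\qquad y_k^\circ=\frac a{2c}\epsilon_k+\sqrt{h_k}\,f_k(X_k,\Delta_k).$$

Then (2.1) is exactly

$$X_{k+1}=P_k(X_k)-\iota_k\sqrt{h_k}\,\big(V_ky_k^\circ-E(V_ky_k^\circ\mid\mathscr F_k)\big).\tag{3.15}$$

Let $\omega_k=p^{-1/2}W(X_k,Z_k)$, which is finite. Fix a finite horizon, and let $\Xi$ be the maximum of $\omega_k/\bar r_k$ up to that horizon. We show that $\Xi\lesssim1+\varepsilon\Xi$, where $\varepsilon=\sqrt{ph_{k_0}}$.

By Lemma 1 ii), the map $x\mapsto\|\tilde f_k(x,\Delta)\|_2$ has Lipschitz constant $\lesssim1$. Lemmas 1 iii) and 2 therefore give, for any $X$ independent of $\Delta$,

$$\|\tilde f_k(X,\Delta)\|_2\lesssim\sqrt p\,r_k+W(X,Z_k).\tag{3.16}$$

*The noise.* We first modify $y_j^\circ$ so that its conditional second moment is deterministic. Write $q(d)=q_1^Td+q_\perp(d)$, where $q_1=\xi^{-2}E[\Delta q(\Delta)]$. Then $E[\Delta q_\perp(\Delta)]=0$ and $|q_1|\lesssim\sqrt p$. Put

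$$\ell(x)=aHx+q_1,\qquad\Lambda_j=\|\ell(Z_j)\|_2\lesssim\sqrt p.$$

Let $\ell_j$ be $\ell(X_j)$ rescaled to length $\Lambda_j$, with $\ell_j=\Lambda_je_1$ if $\ell(X_j)=0$. Define

$$\varphi_j(d)=\sqrt{h_j}\,\big(\ell_j^Td+q_\perp(d)\big).$$

Its conditional second moment is $h_j(\xi^2\Lambda_j^2+Eq_\perp^2)=v_j-v_*$. Its higher moments are bounded by Lemma 1 and Khintchine's inequality. Thus Lemma 4 applies; let $y_j$ and $M_k$ be as defined there.

By the Gaussian Poincaré inequality, $E(|\ell(Z_j)|-\Lambda_j)^2\le2\,{\rm var}|\ell(Z_j)|\lesssim1$. Hence

$$\|\ell_j-\ell(X_j)\|_2=\big\||\ell(X_j)|-\Lambda_j\big\|_2\lesssim1+\sqrt p\,\omega_j.$$

Together with A4, (3.16) and $\iota_j-1\lesssim h_j$, this gives

$$\|\iota_jy_j^\circ-y_j\|_2\lesssim j^{-\nu}+\sqrt{h_j}\,\big(1+\sqrt p\,r_j+\sqrt p\,\omega_j\big)\lesssim(1+\varepsilon\Xi)\bar r_j.$$

Let $N_k$ be (3.10) with $\iota_jy_j^\circ$ in place of $y_j$. Orthogonality of increments, $|V_j|^2\lesssim p$ and (3.3) give $\|N_k-M_k\|_2\lesssim\sqrt p\,(1+\varepsilon\Xi)\bar r_k$. By Lemma 4,

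$$W(N_k,Z_k)\lesssim\sqrt p\,(1+\varepsilon\Xi)\bar r_k.\tag{3.17}$$

*The drift.* The difference $N_{k+1}-R_kN_k$ is the noise term in (3.15). Consequently,

$$X_{k+1}-N_{k+1}=[P_k(X_k)-P_k(N_k)]+[P_k(N_k)-R_kN_k].\tag{3.18}$$

By Lemma 1 ii) and (3.4), the Lipschitz constant of $P_k$ is at most

$$\iota_k\big(1-2h_k(a\lambda-Cc_k)+Ch_k^2\big)^{1/2}\le e^{-3\lambda_0h_k/4},$$

because $k_0$ is large. Also, $F_k(x)=aHx+\beta_+\mu/2+E[V\tilde f_k(x,\Delta)]$ and $\|R_k-I+h_kA\|\lesssim h_k^2$. Therefore

$$|P_k(x)-R_kx|\lesssim h_k\big[r_k(|x|+|\mu|)+\|\tilde f_k(x,\Delta)\|_2\big].$$

We have $r_k\lesssim1$ and $\|N_k\|_2\lesssim\sqrt p+W(N_k,Z_k)$. By (3.16) and (3.17), the second bracket in (3.18) thus has $L^2$ norm $\lesssim h_k\sqrt p\,(1+\varepsilon\Xi)\bar r_k$. Iterating (3.18) from $N_{k_0}=0$ and using (3.3) yields

$$\|X_k-N_k\|_2\lesssim\sqrt p\,(1+\varepsilon\Xi)\bar r_k.$$

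With (3.17), this proves $\Xi\le C(1+\varepsilon\Xi)$. Choose $C_0$ so that $C\varepsilon\le1/2$. Then $\Xi\le2C$ for every horizon, which is (3.12).

Since $\Sigma_k$ and $\Sigma$ commute and have eigenvalues $\asymp1$,

$$W(N(0,\Sigma_k),N(0,\Sigma))=|\Sigma_k^{1/2}-\Sigma^{1/2}|\asymp|\Gamma_k|.$$

Lemma 2 and the triangle inequality now give (3.13) and (3.14). Q.E.D.

*Note:* For fixed $p$, (3.13) yields (2.2) with a rate and with convergence of second moments. Condition (3.1) is the stability limit of the algorithm, up to a constant. For $L=|\theta|^2/2$ and Bernoulli $\pm1$ perturbations,

$$E|\hat\theta_{k+1}|^2\ge(1-2a_k+pa_k^2)E|\hat\theta_k|^2,$$

so the error grows whenever $pa_k>2$.

## IV. Confidence Regions and Efficiency in Large Dimension

Limits in this section are taken along sequences of problems in which $k\to\infty$, while A1–A4 and (3.1) hold with the same constants.

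*Corollary 1:* Let $\alpha=1$, $\gamma=1/6$, $\delta>2$ and $\nu\ge1/3$. Then (1.1) holds. Suppose also that $\pi_k=O(k^{-1/3})$. Let $\mathcal E$ be the ellipsoid $\{x:x^T\Sigma^{-1}x\le t\}$, where $t$ is the $\chi_p^2$ quantile of a fixed level in $(0,1)$.

i) If $p/k^{2/3}\to0$, then $W(X_k,N(0,\Sigma))\to0$ and $P(X_k\in\mathcal E)$ tends to the nominal level.

ii) If $p/k^{2/3}\to\infty$, then $W(X_k,N(0,\Sigma))\asymp p^{3/2}/k\to\infty$ and $P(X_k\in\mathcal E)\to0$.

*Proof:* Here $r_k\lesssim k^{-1/3}+p^{1/4}k^{-1/2}$, and

$$p^{1/4}k^{-1/2}=(k^{-1/3})^{3/4}(p/k)^{1/4}\le k^{-1/3}+p/k.$$

So (3.13) gives (1.1). In case i), $|\Sigma^{-1/2}X_k|$ can be coupled to within $o_P(1)$ of a $\chi_p$ variable, whose density is bounded uniformly in $p$.

In case ii), $\bar r_k=o(p/k)$, and eventually $k\ge2k_0$ because $\pi_k\to0$. The order of $W$ follows from (3.13) and (3.14). By Lemma 2 and (3.12),

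$$|\Sigma^{-1/2}X_k|\ge\sqrt p+(C^{-1}-o_P(1))\,p^{3/2}/k,$$

whereas $\sqrt t=\sqrt p+O(1)$. Q.E.D.

The condition on $\pi_k$ does not require a good initial guess. If $k_0\asymp p$ and $E|\hat\theta_{k_0}-\theta^*|^2=O(p)$, then $\pi_k=O(p^{1/3}(p/k)^{\lambda_0/2})$. This is $O(k^{-1/3})$ when $p\le k^{1-b}$ and $\lambda_0\ge4/(3b)$ for some $b\in(0,1)$.

For more slowly decaying gains, the correction has a closed form.

*Corollary 2:* Let $\alpha<1$, and put

$$\vartheta_k=\frac{1+h_kEq(\Delta)^2/v_*}{1-\frac12a_k\rho^2\xi^2\,{\rm tr}H}.$$

Under the conditions of Proposition 1, $p^{-1/2}W(X_k,N(0,\vartheta_k\Sigma))\lesssim\bar r_k$, and

$$\Big|k^\beta E|\hat\theta_k-\theta^*|^2-|\mu|^2-\vartheta_k\,{\rm tr}\Sigma\Big|\lesssim p\,(\bar r_k+\bar r_k^2).\tag{4.1}$$

*Proof:* By (3.1), the denominator of $\vartheta_k$ is at least $1/2$. Since $\Sigma=\rho^2v_*(2aH)^{-1}$, substitution shows that $\vartheta_k\Sigma$ is a fixed point of the $k$th update in (3.8). Also, $|\vartheta_{k+1}-\vartheta_k|\lesssim1/k\le h_kr_k$. Hence $u_k=\|\Sigma_k-\vartheta_k\Sigma\|$ satisfies $u_{k_0}\lesssim1$ and

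$$u_{k+1}\le(1-2\lambda_0h_k+Cph_k^2)u_k+Ch_kr_k\le e^{-\lambda_0h_k}u_k+Ch_kr_k.$$

By (3.3), $u_k\lesssim\bar r_k$, so (3.12) gives the first claim. The second follows because the $L^2$ norms of two random vectors differ by at most their $W$ distance. Q.E.D.

Suppose that $\alpha<1$, $k\ge2k_0$ and $E|\hat\theta_{k_0}-\theta^*|^2=O(p)$. Then $\pi_k=O(k^{\beta/2}e^{-\lambda_0k^{1-\alpha}/4})$, so $\bar r_k\to0$ uniformly over all $p$ allowed by (3.1).

The efficiency comparison in [12, Section IV] uses $k^{-\beta}(|\mu|^2+{\rm tr}\Sigma)$ as the mean square error of SPSA. Since $\vartheta_k-1\asymp pk^{-\alpha}$, (4.1) shows that in the present setting this value is asymptotically correct if and only if $p=o(k^\alpha)$. For Bernoulli $\pm1$ perturbations with $6\gamma>\alpha$, the true error is asymptotically larger by the factor $(1-\frac12a_k\,{\rm tr}H)^{-1}$.

## V. An Example Attaining the Bound

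Take

$$L(\theta)=\tfrac12\sum_{i=1}^p(\theta_i^2+\theta_i-\sin\theta_i),\qquad a_k=10/k,\qquad c_k=k^{-1/6}.$$

Use Bernoulli $\pm1$ perturbations and independent $N(0,1)$ errors $\epsilon_k$. Start at $\hat\theta_{k_0}=\theta^*=0$, with $k_0=\lceil C_3p\rceil$ for a sufficiently large absolute constant $C_3$.

Here $H=I$, the entries of $\mu$ are equal and bounded, and $\Sigma=\varsigma^2I$ for an absolute constant $\varsigma>0$. Conditions A1–A4 hold with $\lambda=1/2$, $B_m=e_m^T$, $w_m=1/2$, $\delta=4$ and $\nu=1$. Moreover, $\pi_k=O((p/k)^{7/3})$.

*Proposition 2:* In this example, let $n\to\infty$.

i) If $p=O(n^{2/3})$, then $\inf_NW(X_n,N)\asymp\sqrt p\,n^{-1/3}$, where the infimum is over all normal laws on $R^p$.

ii) If $p=o(n)$, then $W(X_n,N(0,\Sigma))\asymp\sqrt p\,(n^{-1/3}+p/n)$.

*Proof:* The upper bounds follow from (1.1). For the lower bound in i), we compute the skewness of one coordinate.

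At time $k$, let $U_1,\dots,U_p$ be the coordinates of $\hat\theta_k/s_k$. They are exchangeable. Put $h=1/k$ and $\psi(u)=10u+g_k(u)$, where

$$g_k(u)=\frac5{s_k}\Big(1-\frac{\sin c_k}{c_k}\cos(s_ku)\Big).$$

Then $g_k(0)=O(1)$ and $|g_k'|\le5$. The function $(g_k(u)-g_k(0))/s_k$ lies between $0$ and $5u^2/2$, and tends to $5u^2/2$ locally uniformly. The next value of $U_1$ is

$$\iota_k\big(U_1-h\psi(U_1)-\zeta\big),\qquad\zeta=\Delta_{k1}\Big(h\sum_{i>1}\Delta_{ki}\psi(U_i)+5\sqrt h\,\epsilon_k\Big).\tag{5.1}$$

Given $\mathscr F_k$, $\zeta$ is symmetric with variance $25h+h^2\sum_{i>1}\psi(U_i)^2$.

Let $m_k=\|U_1\|_6$. Use $\frac12[(u+z)^6+(u-z)^6]\le(u^2+5z^2)^3$, together with the inequalities of Minkowski and Khintchine. For large $C_3$, these give

$$m_{k+1}^2\le\iota_k^2\big[((1-5h)m_k+Ch)^2+Ch+Cph^2(1+m_k^2)\big]\le(1-h)m_k^2+C'h.$$

So $m_k$ is bounded.

Let $Y=U_1-EU_1$ and $b_k=EY^3$. Centering and cubing (5.1) gives

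$$b_{k+1}=(1-29h)b_k-3h\,{\rm cov}(Y^2,g_k(U_1))+3\iota_k^3h^2\sum_{i>1}{\rm cov}\big(U_1-h\psi(U_1),\psi(U_i)^2\big)+O(h^2).$$

By exchangeability and $ph\le1$, the sum equals ${\rm cov}(\bar U,\sum_i\psi(U_i)^2)+O(1)$, where $\bar U$ is the average coordinate. Coupling with $Z_k$ shows that $\bar U$ has standard deviation $O(p^{-1/2}+\omega_k)$, where $\omega_k=p^{-1/2}W(X_k,Z_k)$. Hence the sum is $O(\sqrt p+p\omega_k)$.

Uniformly over $n^{0.9}\le k\le n$, Proposition 1 and Lemma 2 give $\omega_k\to0$ and $\|\Sigma_k-\Sigma\|\to0$. By exchangeability, $U_1$ converges in law to $N(\mu_1,\varsigma^2)$. The sixth-moment bound then gives

$${\rm cov}(Y^2,g_k(U_1))=(5\varsigma^4+o(1))\,k^{-1/3}.$$

Iterating the recursion for $b_k$ over this range yields

$$b_n=-(15\varsigma^4+o(1))\sum_{n^{0.9}\le k<n}(k/n)^{29}k^{-4/3}+O(n^{-2.9})+O(\sqrt p/n)+o(p/n).$$

Since $p=O(n^{2/3})$, we conclude that $|b_n|\asymp n^{-1/3}$.

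Now let $N$ be any normal vector, and put $w=p^{-1/2}W(X_n,N)$. We may assume $w\le1$. Some coordinate of $X_n$ is within $W$ distance $w$ of a normal variable, and centering does not increase that distance. By exchangeability, $Y$ can therefore be coupled with a centered normal $Y'$ so that $\|Y-Y'\|_2\le w$. Both have bounded fourth moments, so $|b_n|=|E(Y^3-Y'^3)|\le Cw$. This proves i).

For ii), pass to a subsequence on which $p/n^{2/3}$ either is bounded or tends to infinity. Use i) in the first case and (3.14) in the second. Q.E.D.

## VI. Concluding Remarks

Under A1–A4, the limit theorem for SPSA becomes a finite-sample bound whose constants do not depend on the dimension. In the setting of Corollary 1, its order is exact in the worst case, and the classical law for the whole error vector breaks down at $p\asymp k^{2/3}$. With the corrected covariance, the approximation per coordinate extends to a constant fraction of the stability limit when $\alpha<1$.

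Several questions remain. We do not know whether the term $(\sqrt p\,h_k)^{\delta'/4}$ is needed in (3.12); it does not affect the sharpness of (1.1). It would be useful to replace global strong convexity by local conditions like those of [12], and to allow unbounded inverse perturbations. Practical confidence regions in growing dimension would also require estimates of $H$, $\sigma$ and, when $6\gamma=\alpha$, of $\mu$.
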